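# Generalized reference priors under unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized mutual information of Van Biesbroeck compares the sampling distribution with the marginal distribution of the data through an arbitrary dissimilarity measure. Its reference priors have been studied for $f$-divergences, which ignore the geometry of the sample space. We determine them for unbalanced transport dissimilarities, which deform the $\alpha$-divergences by allowing mass to move at a quadratic cost. Our main result is the limit of the mutual information for every compactly supported prior. It requires no likelihood, and it covers regular models, models with moving support and deterministic simulators. The reference prior is unique and explicit. It connects the Jeffreys prior to the Wasserstein prior, but in general it does not come from a Riemannian metric. For the normal model and the Hellinger–Kantorovich dissimilarity at resolution $\tau$, its density is $(\sigma+\sqrt{\sigma^2+\tau/2})^{-1}(\sigma+\sqrt{\sigma^2+\tau})^{-1}$.

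## 1. Introduction

Reference prior theory selects a prior by asking that the data be as informative as possible about the parameter [2, 1]. When information is measured by the Kullback–Leibler divergence and the model is regular, Clarke and Barron [5] showed that the answer is the Jeffreys prior.

Other divergences between prior and posterior have been examined since. The $\alpha$-divergences give the Jeffreys prior again over a range of orders, and the chi-square distance is an exceptional endpoint [6, 10, 18]. Some non-regular likelihoods have been treated by separate arguments [9, 1], and so have posteriors built on scoring rules [11].

Van Biesbroeck [21] observed that mutual information is a global sensitivity index in the sense of Da Veiga [7]. He accordingly defined it for any dissimilarity between two distributions *of the data*. He computed its limit for $f$-divergences of power type, found the Jeffreys prior, and left other dissimilarities as a prospect. For an $f$-divergence, however, comparing distributions of the data is the same as comparing prior and posterior. The new freedom in his definition is that the dissimilarity may use distances between samples. Which prior does the definition select when it does?

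Optimal transport is the natural place to ask, since it already provides sensitivity indices [3]. It has also inspired a prior. Li and Rubio [15] replace the Fisher information in Jeffreys' rule by the Wasserstein information [16], by analogy and without an optimality criterion.

We answer the question for the entropy-transport dissimilarities of Liero, Mielke and Savaré [17]. The limit of the mutual information has the same form as in [21], with the Jeffreys density replaced by a new one, given in (7). To our knowledge, this is the first determination of a generalized reference prior outside the $f$-divergences. The distributions of the model may be mutually singular, and optimality holds against all priors, including singular ones. Laplace's method is unavailable in this generality. We use transport duality instead, and reduce the problem to a Gaussian one in which every test function plays a role, not only the $d$ scores.

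Section 2 fixes the framework and Section 3 introduces the dissimilarity. Section 4 contains the results, their discussion and the proofs. Section 5 concludes.

## 2. Bayesian framework

### 2.1. Notations

The model is a family $(P_\theta)_{\theta\in\Theta}$ of probability measures on $\mathbb R^p$, where $\Theta\subset\mathbb R^d$ is open. We write $P_\theta g=\int g\,dP_\theta$. A sample $\mathbf y=(y_1,\dots,y_k)$ has law $P_\theta^k$, with expectation $\mathbb E_\theta$. Under a proper prior $\pi$, its marginal law is $P_{\mathbf Y}=\int P_\theta^k\,d\pi(\theta)$.

The space $\mathcal C$ consists of the smooth functions on $\mathbb R^p$ that are bounded together with each of their derivatives. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the mass of a measure. The standard Gaussian density is $\gamma$.

### 2.2. Generalized mutual information

For a dissimilarity $D$, the generalized mutual information of [21] is
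$$I_D(\pi|k)=\int D(P_{\mathbf Y}\|P_\theta^k)\,d\pi(\theta).$$
A prior is a nonzero Radon measure on $\Theta$. The next definition is that of [21], with an increasing exhaustion as in [22].

**Definition 1.** A prior $\pi^*$ is a *$D$-reference prior with rate $\varphi(k)$* if there are compact sets $\Theta_i\uparrow\Theta$ of positive $\pi^*$-measure such that
$$\lim_{k\to\infty}\varphi(k)\big(I_D(\pi_i^*|k)-I_D(\pi_i|k)\big)\in[0,+\infty]$$
for every $i$ and every prior $\pi$ with $\pi(\Theta_i)>0$. The index $i$ denotes the normalized restriction to $\Theta_i$.

## 3. Motivation for a transport dissimilarity

### 3.1. Two extreme choices

Consider the simplest computer experiment, $Y=\theta\in\mathbb R$. For every diffuse prior, $P_{\mathbf Y}$ and $P_\theta^k$ are mutually singular, so an $f$-divergence cannot distinguish between such priors. The squared Wasserstein distance gives $I_D(\pi|k)=2k\operatorname{Var}(\pi)$, whose maximizer on an interval sits on the two endpoints. We therefore look between these two choices.

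### 3.2. Unbalanced transport

Fix $\beta\in(0,1)$ and $\tau>0$. Throughout the paper,
$$a=1-\beta,\qquad b=\beta.$$

**Definition 2.** For probability measures $P,Q$ on $\mathbb R^n$,
$$D_{\beta,\tau}(Q\|P)=\inf_\Gamma\Big\{a\,K\!L(\Gamma_1\|P)+b\,K\!L(\Gamma_2\|Q)+\int\frac{|x-y|^2}{2\tau}\,d\Gamma(x,y)\Big\}.$$
Here $\Gamma$ ranges over finite positive measures on $\mathbb R^n\times\mathbb R^n$, its marginals are $\Gamma_1,\Gamma_2$, and $K\!L(\rho P\|P)=\int(\rho\log\rho-\rho+1)\,dP$.

If transport is forbidden ($\tau=0$), this equals $1-\int dP^a\,dQ^b$, a multiple of the $\alpha$-divergence used in [21]. For $\beta=1/2$ it is half the squared Gaussian Hellinger–Kantorovich distance of [17], for the metric $|x-y|/\sqrt\tau$.

The duality theorem [17, Theorem 4.11] states that $D_{\beta,\tau}(Q\|P)=1-A(P,Q)$, where
$$A(P,Q)=\inf\Big\{a\!\int\! e^{\phi/a}dP+b\!\int\! e^{\psi/b}dQ\Big\}=\inf\Big(\int e^{\phi/a}dP\Big)^{a}\Big(\int e^{\psi/b}dQ\Big)^{b}.\tag{1}$$
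The infima run over *admissible* pairs, that is, bounded Borel functions with $\phi(x)+\psi(y)+|x-y|^2/(2\tau)\ge0$. The two expressions agree because a constant can be moved from $\phi$ to $\psi$.

We use (1) to define $A$ for all finite measures. It is increasing in each argument, and
$$A(P,tQ)=t^bA(P,Q),\qquad A(P,Q)\le|P|^a|Q|^b,\qquad A(P,Q+Q')\le A(P,Q)+A(P,Q').\tag{2}$$
The last inequality holds because $(\phi\vee\phi',\psi\wedge\psi')$ is admissible whenever $(\phi,\psi)$ and $(\phi',\psi')$ are. Subadditivity in $P$ follows in the same way.

## 4. Generalized reference prior under unbalanced transport

### 4.1. Definitions and model assumptions

**Assumption 1.** The map $\theta\mapsto P_\theta$ is injective. For each $g\in\mathcal C$, the function $\theta\mapsto P_\theta g$ is $C^1$, with gradient $\dot P_\theta g$. For each $\theta$ and $h\ne0$, some $g\in\mathcal C$ satisfies $h\cdot\dot P_\theta g\neq0$.

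**Assumption 2.** On each compact subset of $\Theta$ there is a constant $C$ such that, for all $g\in\mathcal C$,
$$|\dot P_\theta g|\le C\|g\|_\theta,\qquad\text{where }\ \|g\|_\theta^2=\operatorname{Var}_\theta g+P_\theta|\nabla g|^2.$$

The next construction replaces the Fisher information.

**Notation 1.** Identify $g\in\mathcal C$ with the pair $(g-P_\theta g,\nabla g)$. Let $\mathbb H_\theta$ be the closure of these pairs in $L^2(P_\theta)\oplus L^2(P_\theta;\mathbb R^p)$, and let $\iota_0,\iota_1$ be the two coordinate maps on $\mathbb H_\theta$. Set $K=\iota_0^*\iota_0$, so that $0\preceq K\preceq1$ and $\iota_1^*\iota_1=1-K$. By Assumption 2 there are $\zeta_1,\dots,\zeta_d\in\mathbb H_\theta$ with $(\dot P_\theta g)_i=\langle\zeta_i,g\rangle$. They are linearly independent by Assumption 1.

Let $F$ be continuous on $[0,\infty)$, with a finite limit $F^\infty=\lim_{\lambda\to\infty}\lambda F(\lambda)$. Then $\tilde F(\kappa)=\kappa^{-1}F(\kappa^{-1}-1)$ extends continuously to $[0,1]$, and we put
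$$\mathcal I_\theta[F]=\big(\langle\zeta_i,\tilde F(K)\zeta_j\rangle\big)_{i,j\le d}.\tag{3}$$

In a regular model with a smooth positive Lebesgue density $\ell$ and score $\dot\ell=\nabla_\theta\log\ell$, we have $\zeta=\iota_0^*\dot\ell$. On centred functions, $\iota_0\iota_0^*=(1+L)^{-1}$ with $L=-\Delta_y-\nabla_y\log\ell\cdot\nabla_y$. Hence
$$\mathcal I_\theta[F]=P_\theta\big[\dot\ell\,(F(L)\dot\ell)^T\big].\tag{4}$$
This is the Fisher information, with the spatial frequencies of the score weighted by $F$.

For $F(\lambda)=1/(1+t\lambda)$ with $t>0$, we write $\mathcal G_t$ for $\mathcal I_\theta[F]$. Since $\tilde F(K)=(K+t(1-K))^{-1}$,
$$h^T\mathcal G_th=\sup_{g\in\mathcal C}\big\{2h\cdot\dot P_\theta g-\operatorname{Var}_\theta g-tP_\theta|\nabla g|^2\big\}.\tag{5}$$
This is the Wasserstein–Fisher–Rao metric of [4, 13, 17]. The functions $1/(\kappa+t(1-\kappa))$ span a dense subspace of $C[0,1]$, as one sees by differentiating at $t=1$. Thus the matrices $\mathcal G_t$ determine every $\mathcal I_\theta[F]$.

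**Definition 3.** For $w\in(0,1]$, let
$$G(\lambda)=\frac1{1+ab\tau\lambda},\qquad H_w(\lambda)=\frac{1+wa\tau\lambda}{1+w\tau\lambda(1+ab\tau\lambda)},$$
and let
$$\omega(dw)=\frac{\sqrt{w(4ab-w)}}{2\pi w(1-w)}\,\mathbf 1_{0<w<4ab}\,dw+(a-b)_+\,\delta_1(dw).\tag{6}$$
We define
$$J_{\beta,\tau}(\theta)=\exp\Big\{\frac1{2\beta}\Big(\log\det\mathcal I_\theta[G]-\int\log\det\mathcal I_\theta[H_w]\,\omega(dw)\Big)\Big\}.\tag{7}$$

The measure $\omega$ has mass $a$, as the proof of Lemma 1 shows. Up to normalization it is one of Wachter's laws [23], and for $\beta=1/2$ it is half the arcsine law.

### 4.2. Results

Assumptions 1 and 2 are in force from now on. We abbreviate $D=D_{\beta,\tau}$ and $J=J_{\beta,\tau}$, and set $C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}$. The first result is pointwise.

**Proposition 1.** Let $\pi$ be a probability density on a compact set $\tilde\Theta\subset\Theta$. For almost every $\theta\in\tilde\Theta$,
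$$\lim_{k\to\infty}k^{d\beta/2}\big(1-D(P_{\mathbf Y}\|P_\theta^k)\big)=C_\beta\,\pi(\theta)^\beta J(\theta)^{-\beta}.$$

Integration gives the main result.

**Theorem 1.** For every probability measure $\pi$ on a compact set $\tilde\Theta\subset\Theta$,
$$\lim_{k\to\infty}k^{d\beta/2}\big(I_D(\pi|k)-1\big)=l(\pi),$$
where
$$l(\pi)=-C_\beta\int_{\tilde\Theta}\pi(\theta)^{1+\beta}J(\theta)^{-\beta}\,d\theta$$
if $\pi$ has a Lebesgue density, and $l(\pi)=-\infty$ otherwise.

**Theorem 2.** The prior $J_{\beta,\tau}(\theta)\,d\theta$ is a $D_{\beta,\tau}$-reference prior with rate $k^{d\beta/2}$. Up to a constant factor, it is the only one with this rate.

To compare it with known rules, let $\mathcal G_0$ be given by (5) with $t=0$. In a regular model this is the Fisher information. The Wasserstein information $\mathcal W$ is given by
$$h^T\mathcal Wh=\sup_{g\in\mathcal C}\{2h\cdot\dot P_\theta g-P_\theta|\nabla g|^2\}.$$

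**Proposition 2.**

1. The measure $J\,d\theta$ is invariant under reparametrization.
2. There is a constant $c$, depending only on $\beta$, such that $c^{-d}\le J/\sqrt{\det\mathcal G_\tau}\le c^{d}$. The functions $J$ and $1/J$ are Borel and locally bounded.
3. If $\mathcal G_0(\theta)$ is finite, then $J(\theta)\to\sqrt{\det\mathcal G_0(\theta)}$ as $\tau\to0$.
4. If $\mathcal W(\theta)$ is finite, then $(a^{1/b}b\tau)^{d/2}J(\theta)\to\sqrt{\det\mathcal W(\theta)}$ as $\tau\to\infty$.

### 4.3. Discussions

#### 4.3.1. Discussion of the assumptions

The limit theorem of [21] requires a uniformly strongly log-concave likelihood with a sub-Gaussian score. Here, apart from the two identifiability conditions in Assumption 1, our assumptions hold in each of the following cases, by the Cauchy–Schwarz inequality.

- The model is dominated, and the square root of its likelihood is $C^1$ as a map into $L^2$.
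- The model is a simulator $Y=\nu(\theta,\varepsilon)$, and $\theta\mapsto\nu(\theta,\cdot)$ is $C^1$ as a map into $L^2$.
- The model is a finite mixture of such models, with positive $C^1$ weights.

In the second case, $\tau\mathcal G_\tau\preceq\mathcal W\preceq\mathbb E[\partial_\theta\nu^T\partial_\theta\nu]$. The diagonal of the last matrix consists of derivative-based sensitivity measures [20], which therefore bound the reference prior.

#### 4.3.2. Discussion of examples

*Normal model.* For $\mathcal N(\mu,\sigma^2)$, the two scores are eigenfunctions of $L$, and (4) gives $\mathcal I[F]=\sigma^{-2}\operatorname{diag}\big(F(\sigma^{-2}),2F(2\sigma^{-2})\big)$. When $\beta=1/2$, we have $\int\log(1+wx)\,\omega(dw)=\log\frac{1+\sqrt{1+x}}2$. Therefore
$$G(\lambda)\exp\Big(-\int\log H_w(\lambda)\,\omega(dw)\Big)=\frac{2}{1+\sqrt{1+\tau\lambda/2}},$$
and
$$J(\mu,\sigma)\propto\frac1{\big(\sigma+\sqrt{\sigma^2+\tau/2}\big)\big(\sigma+\sqrt{\sigma^2+\tau}\big)}.$$
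This prior has the tail of the Jeffreys prior but stays bounded at $\sigma=0$. A single observation gives a proper posterior.

*Normal mixtures.* For $\sum_jw_j\mathcal N(\mu_j,\sigma_j^2)$ with strictly ordered means, (5) and Cauchy–Schwarz give
$$\mathcal G_\tau\preceq\sum_j\frac{dw_j^2}{w_j}+\frac1\tau\sum_jw_j(d\mu_j^2+d\sigma_j^2).$$
Hence $J\le C\prod_jw_j^{1/2}$. The prior has finite mass on bounded parameter sets, even when they reach $\sigma_j=0$.

*Moving support.* For the uniform law on $[0,\theta]$, the cosine basis diagonalizes $K$, and $\mathcal I[F]=2\theta^{-2}\sum_{n\ge1}F(n^2\pi^2/\theta^2)$. Thus $\mathcal G_\tau=\theta^{-2}(x\coth x-1)$ with $x=\theta/\sqrt\tau$, and $J\asymp\min(1,\theta^{-1/2})$.

*Deterministic simulators.* If $Y=\eta(\theta)$, then $K=0$ and $J\propto\sqrt{\det(\partial_\theta\eta^T\partial_\theta\eta)}$. The reference prior is the area measure of the response surface.

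*Counts.* For a regular model on $\mathbb Z^p$, the functions in (5) can be taken constant near each lattice point. Then $\mathcal G_t=\mathcal G_0$ for all $t$, and $J$ is the Jeffreys prior for every $\tau$.

#### 4.3.3. Discussion of the result

By analogy with Jeffreys' rule, one might expect the reference prior to be the volume of a metric $\mathcal G_t$. Proposition 2 says that this is right up to bounded factors. It is not exact, and no other metric does better.

To see this, consider the curves through one point of the normal model. Each $\mathcal I[F]$ is then a linear form in $(\dot\mu^2,\dot\sigma^2)$. If $J$ were the arc length of a Riemannian metric, $J^2$ would be such a form too. Formula (7) would make $\mathcal I[G]$ a geometric mean of the forms $J^2$ and $\mathcal I[H_w]$. By the equality case of Hölder's inequality, these would be proportional for $\omega$-almost every $w$. This is false, because $H_w(\lambda)/H_w(2\lambda)$ is a nonconstant rational function of $w$.

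The use of geometry has a price. The prior depends on the Euclidean structure of the sample space and on the resolution $\sqrt\tau$, which has the units of the data. Also, as in Definition 1, the competing priors are fixed as $k$ grows.

### 4.4. Proofs

Writing $z=\tau\lambda$, we have
$$\frac{H_w}{G}=\frac{1+abz+awz(1+abz)}{1+wz(1+abz)},\qquad\text{so that}\qquad aG\le H_w\le\frac2wG.\tag{8}$$
These inequalities pass to the matrices $\mathcal I[\cdot]$, and $\log(2/w)$ is $\omega$-integrable. By dominated convergence, (7) is therefore continuous under convergence of $\mathcal I[G]$ and of each $\mathcal I[H_w]$ to positive definite limits. We call this the *continuity of (7)*.

**Proof of Proposition 2.** Each $\mathcal I[F]$ transforms as a metric tensor, and the total exponent of the determinants in (7) is $(1-a)/(2b)=1/2$. This proves 1.

The bounds in 2 follow from (8) and $\mathcal G_\tau\preceq\mathcal I[G]\preceq\mathcal G_\tau/(ab)$. By (5), $h^T\mathcal G_t(\theta)h$ is lower semicontinuous in $(\theta,h)$. It is positive for $h\neq0$, and locally bounded by Assumption 2. This gives the local bounds. It also gives measurability, by the density remark following (5).

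Let $\mathsf m$ be the matrix-valued spectral measure of $K$ at $\zeta$, and write $\lambda=\kappa^{-1}-1$. Letting $t\to0$ in $\mathcal G_t$ and $t\to\infty$ in $t\mathcal G_t$ gives $\mathcal G_0=\int\kappa^{-1}d\mathsf m$ and $\mathcal W=\int(1-\kappa)^{-1}d\mathsf m$. Under the hypotheses of 3 and 4 respectively,
$$\mathcal I[F]=\int F(\lambda)\frac{d\mathsf m}{\kappa},\qquad\mathcal I[F]=\int\lambda F(\lambda)\frac{d\mathsf m}{1-\kappa}.$$
As $\tau\to0$, $G$ and $H_w$ tend boundedly to $1$. As $\tau\to\infty$, $\tau\lambda G\to1/(ab)$ and $\tau\lambda H_w\to1/b$ boundedly on $(0,\infty]$. The continuity of (7) concludes. ∎

Dividing the data by $\sqrt\tau$ changes $\mathcal G_t$ into $\mathcal G_{\tau t}$, and hence $\mathcal I[F]$ into $\mathcal I[F(\tau\,\cdot)]$. **We therefore take $\tau=1$ in the remaining proofs.** They rely on four lemmas, which are proved at the end of the section.

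**Lemma 1.** Let $s$ be an $m\times d$ matrix, with $m\ge0$. Let $N\succeq0$ and $W\succeq0$ have sizes $m$ and $d$, and suppose that $\Sigma=s^Ts+W/b\succ0$. Put $\Lambda=C_\beta J^{-\beta}$, where $J$ is computed by (7) from
$$\mathcal I[F]=s^TF(N)s+F^\infty W.$$

(i) If $N\succ0$ and $W=0$, there are quadratic polynomials $\phi,\psi$ on $\mathbb R^m$ such that $\phi(x)+\psi(y)+\frac12(x-y)^TN^{-1}(x-y)\ge0$ and
$$\Big(\int e^{\phi/a}\gamma\Big)^a\Big(\iint e^{\psi(y)/b}\gamma(y-sh)\,dy\,dh\Big)^b=\Lambda.$$

(ii) For a law $\varrho$ of $(x,u,h)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^d$, put $x'=x+N^{1/2}u$. Let $\varrho_0$ and $\varrho_1$ be the densities of $x$ and $(x',h)$, and set
$$\mathcal F(\varrho)=\int\Big[a\log\frac{\varrho_0(x)}{\gamma(x)}+b\log\frac{\varrho_1(x',h)}{\gamma(x'-sh)}+\frac{|u|^2+h^TWh}2\Big]d\varrho.$$
The infimum of $\mathcal F$ over smooth compactly supported probability densities is at most $-\log\Lambda$.

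**Lemma 2.** For $(h,r,\xi)\in\mathbb R^d\times\mathcal C\times\mathcal C^p$, let $\delta(\theta;h,r,\xi)$ be the norm on $\mathbb H_\theta$ of the linear form
$$g\mapsto h\cdot\dot P_\theta g-\operatorname{Cov}_\theta(g,r)-P_\theta(\nabla g\cdot\xi).$$

(i) Let $\Phi$ be smooth on $\mathbb R^{pk}$ and bounded together with its derivatives. Then $\theta\mapsto\mathbb E_\theta\Phi$ is differentiable, and
$$\Big|h\cdot\nabla_\theta\mathbb E_\theta\Phi-\sum_i\Big(\operatorname{Cov}_\theta(\Phi,r(y_i))+\mathbb E_\theta[\nabla_i\Phi\cdot\xi(y_i)]\Big)\Big|\le\sqrt k\,\delta(\theta;h,r,\xi)\big(\operatorname{Var}_\theta\Phi+\mathbb E_\theta|\nabla\Phi|^2\big)^{1/2}.$$

(ii) Almost every $\theta$ is a Lebesgue point of all the functions $\delta(\cdot\,;h,r,\xi)$.

**Lemma 3.** Let $\mathcal S_M$ be the set of smooth $f:[0,1]\times\mathbb R^n\to[-M,M]$ with bounded derivatives, such that $|\nabla f_t|\le2\sqrt M$ and $\partial_tf_t+\frac12|\nabla f_t|^2\le0$. Then
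$$A(P,Q)\ge\inf_{f\in\mathcal S_M}\Big\{a\!\int\! e^{f_0/a}dP+b\!\int\! e^{-f_1/b}dQ\Big\}-e^{-M}(|P|+|Q|).$$

**Lemma 4.** For each compact $\tilde\Theta\subset\Theta$ there are $c,C>0$ such that, for all $k$, all $\theta\in\tilde\Theta$ and all finite measures $\nu$ on $\tilde\Theta$,
$$A\Big(P_\theta^k,\int P_{\theta'}^k\,d\nu(\theta')\Big)\le C\Big(\int e^{-c\sqrt k|\theta'-\theta|}d\nu(\theta')\Big)^b.$$

**Proof of Proposition 1.** Write $\Lambda(\theta)=C_\beta J(\theta)^{-\beta}$ and $Q_k^R=\int_{|h|\le R}P^k_{\theta+h/\sqrt k}\,dh$.

*Step 1: localization.* Use (2), monotonicity, and Lemma 4 on a compact neighbourhood of $\tilde\Theta$. For large $k$ they give
$$\big|k^{db/2}A(P_\theta^k,P_{\mathbf Y})-\pi(\theta)^bA(P_\theta^k,Q_k^R)\big|\le C\Big(\int e^{-c|h|}\big|\pi(\theta+h/\sqrt k)-\pi(\theta)\mathbf 1_{|h|\le R}\big|\,dh\Big)^b.$$
At a Lebesgue point of $\pi$, the right side vanishes as $k\to\infty$ and then $R\to\infty$. It remains to prove, for almost every $\theta$, that
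$$\sup_R\limsup_kA(P_\theta^k,Q_k^R)\le\Lambda(\theta)\le\sup_R\liminf_kA(P_\theta^k,Q_k^R).\tag{9}$$

*Step 2: the upper bound.* Take an orthonormal basis of $\mathbb H_\theta$ made of elements of $\mathcal C$, and let $g=(g_1,\dots,g_m)$ be an initial segment. Let $K_m=\operatorname{Cov}_\theta g$, and let $\zeta^{(m)}$ be the $m\times d$ matrix $(\langle g_l,\zeta_i\rangle)$. Writing $Dg$ for the Jacobian, we have $P_\theta(Dg\,Dg^T)=1-K_m$.

For $\epsilon>0$ and $m$ large, apply Lemma 1(i) with
$$B=(K_m+\epsilon)^{-1/2},\qquad s=B\zeta^{(m)},\qquad N=B(1-K_m+\epsilon)B,$$
and call the resulting constant $\Lambda_{m,\epsilon}$. As $\epsilon\to0$, $s^TF(N)s\to\zeta^{(m)T}\tilde F(K_m)\zeta^{(m)}$. The compressions $K_m$ converge strongly to $K$, so this tends in turn to $\mathcal I_\theta[F]$ as $g$ exhausts the basis. By the continuity of (7), $\Lambda_{m,\epsilon}$ can be made arbitrarily close to $\Lambda(\theta)$.

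Let $Z$ be standard Gaussian. Put $\bar\phi(z)=\mathbb E\,\phi(B(z+\sqrt\epsilon Z))$, and define $\bar\psi$ likewise. Then
$$\bar\phi(z)+\bar\psi(z')+\tfrac12(z-z')^T(1-K_m+\epsilon)^{-1}(z-z')\ge0,\tag{10}$$
and Jensen's inequality gives
$$\Big(\int e^{\bar\phi/a}d\mathcal N(0,K_m)\Big)^a\Big(\iint e^{\bar\psi/b}\,d\mathcal N(\zeta^{(m)}h,K_m)\,dh\Big)^b\le\Lambda_{m,\epsilon}.\tag{11}$$

Let $S(\mathbf y)=k^{-1/2}\sum_i(g(y_i)-P_\theta g)$. Under $P^k_{\theta+h/\sqrt k}$ it converges in law to $\mathcal N(\zeta^{(m)}h,K_m)$, by Lindeberg's theorem. Define
$$E'=\{|S|\le R'\},\qquad E=E'\cap\Big\{\frac1k\sum_iDg(y_i)Dg(y_i)^T\preceq1-K_m+\epsilon\Big\}.$$
For $\mathbf x\in E$, Taylor's formula gives $S(\mathbf y)-S(\mathbf x)=v+O(k^{-1/2}|\mathbf x-\mathbf y|^2)$. The linear term $v$ satisfies $v^T(1-K_m+\epsilon)^{-1}v\le|\mathbf x-\mathbf y|^2$.

The functions $\bar\phi(S)$ and $\bar\psi(S)$ are bounded on $E'$, so admissibility only needs checking when $|\mathbf x-\mathbf y|$ is below a fixed constant. By (10), the pair $(\bar\phi(S)+Ck^{-1/2},\bar\psi(S))$ therefore satisfies the constraint on $E\times E'$. Extend it by large constants outside these sets. Then (11) yields
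$$\limsup_kA(\mathbf 1_EP_\theta^k,\mathbf 1_{E'}Q_k^R)\le\Lambda_{m,\epsilon}.$$
By subadditivity and (2), removing the indicators adds at most $P_\theta^k(E^c)^a|Q_k^R|^b+Q_k^R(E'^c)^b$. This vanishes as $k\to\infty$ and then $R'\to\infty$. The first inequality of (9) follows.

*Step 3: finite-dimensional data for the lower bound.* Fix $\theta$ as in Lemma 2(ii), and $\epsilon\in(0,1/2)$. Cut $(\epsilon,1]$ into intervals $\Delta_j=(\kappa_{j-1},\kappa_j]$ of length at most $\epsilon^2$. For each $j$, choose an orthonormal basis of the span of the $d$ vectors $K^{-1/2}\mathbf 1_{\Delta_j}(K)\zeta_i$. Let $e_1,\dots,e_m$ be the union of these bases. If $e_l$ comes from $\Delta_j$, put
$$g_l=K^{-1/2}e_l,\qquad N_l=\kappa_j^{-1}-1,\qquad V_l=N_l^{1/2}\,\iota_1K^{1/2}(1-K)^{-1}e_l,$$
with $V_l=0$ when $\kappa_j=1$. Put also $\zeta_i^0=\mathbf 1_{[0,\epsilon]}(K)\zeta_i$ and $U_i=\iota_1(1-K)^{-1}\zeta_i^0$.

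Let $N=\operatorname{diag}(N_l)$, let $s=(\langle g_l,\zeta_i\rangle)$, and let $W$ be the Gram matrix of the $U_i$. Then $s^TF(N)s+F^\infty W$ is the matrix (3), with $\tilde F(\kappa)$ replaced by $\tilde F(\kappa_j)\kappa_j/\kappa$ on $\Delta_j$ and by $\tilde F(0)/(1-\kappa)$ on $[0,\epsilon]$. These functions converge uniformly to $\tilde F$ as $\epsilon\to0$. Hence the constant $\Lambda_\epsilon$ of Lemma 1 tends to $\Lambda(\theta)$.

For $(u,h)\in\mathbb R^m\times\mathbb R^d$, set
$$v=N^{1/2}u,\qquad r=(sh-v)\cdot g,\qquad\xi=\sum_lu_lV_l+\sum_ih_iU_i.$$
We have $\iota_1^*\xi=K(v\cdot g)+h\cdot\zeta^0$ and $K(sh\cdot g)=h\cdot(\zeta-\zeta^0)$. Orthogonality of the spectral subspaces then gives
$$\langle\iota_0g_l,\iota_0g_{l'}\rangle=\mathbf 1_{l=l'},\qquad Kr+\iota_1^*\xi=h\cdot\zeta,\qquad\langle\iota_1g_l,\xi\rangle=v_l,\qquad P_\theta|\xi|^2\le|u|^2+h^TWh.\tag{12}$$
The last inequality uses $N_l\,\kappa/(1-\kappa)\le1$ on $\Delta_j$ when $\kappa_j<1$.

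*Step 4: the lower bound.* Choose $g_l^n\in\mathcal C$ converging to $g_l$ in $\mathbb H_\theta$. Choose fields in $\mathcal C^p$ converging to the $V_l$ and $U_i$ in $L^2(P_\theta)$. They define $r^n$ and $\xi^n$, which depend linearly on $(u,h)$.

Let $\delta_n(\theta')$ be the sum of $\delta(\theta';h,r^n,\xi^n)$ over a basis of vectors $(u,h)$. The second identity in (12) gives $\delta_n(\theta)\to0$. Since $\theta$ is a Lebesgue point of the locally bounded function $\delta_n$,
$$\lim_n\lim_k\int_0^1\!\!\int_{|h|\le R}\delta_n(\theta+th/\sqrt k)\,dh\,dt=0.\tag{13}$$

Fix a smooth probability density $\varrho(x,u,h)$ supported in the ball of radius $R$. Fix $M$, and let $f\in\mathcal S_M$ be defined on $[0,1]\times\mathbb R^{pk}$. Below, $o(1)$ refers to $k\to\infty$ followed by $n\to\infty$. It is uniform in $f$, in $t$ and in $|(u,h)|\le R$. Put
$$\theta_t=\theta+\frac{th}{\sqrt k},\qquad S=\frac1{\sqrt k}\sum_i\big(g^n(y_i)-P_\theta g^n\big),\qquad q_t(z)=\frac{\varrho(z-tv,u,h)}{\gamma(z-tsh)}.$$
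Direct differentiation gives
$$\partial_tq_t+v\cdot\nabla q_t+q_t\,(sh-v)\cdot(z-tsh)=0.\tag{14}$$

Apply Lemma 2(i) at $\theta_t$ to $\Phi_t=f_t\,q_t(S)$. For $k$ large, $\operatorname{Var}_{\theta_t}\Phi_t+\mathbb E_{\theta_t}|\nabla\Phi_t|^2$ is bounded independently of $n$, because $\mathbb E_{\theta_t}|\nabla S_l|^2=P_{\theta_t}|\nabla g_l^n|^2$. Thus, up to an error $C\delta_n(\theta_t)$, the derivative $\frac d{dt}\mathbb E_{\theta_t}\Phi_t$ equals
$$\begin{aligned}&\mathbb E_{\theta_t}\Big[q_t(S)\Big(\partial_tf_t+\frac1{\sqrt k}\sum_i\nabla_if_t\cdot\xi^n(y_i)\Big)\Big]\\&+\mathbb E_{\theta_t}\Big[f_t\Big(\partial_tq_t(S)+\nabla q_t(S)\cdot\frac1k\sum_iDg^n(y_i)\xi^n(y_i)+q_t(S)(sh-v)\cdot(S-\mathbb E_{\theta_t}S)\Big)\Big].\end{aligned}$$

By the law of large numbers and (12), the average in the second line is $v+o(1)$ in $L^1$. Moreover $\mathbb E_{\theta_t}S=tsh+o(1)$. By (14), the second line is $o(1)$.

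In the first line, the inner bracket is at most $\frac1{2k}\sum_i|\xi^n(y_i)|^2$, since $f\in\mathcal S_M$. The law of $S$ tends to $\mathcal N(tsh,I)$. By (12), the first line is therefore at most
$$\tfrac12\big(|u|^2+h^TWh\big)\int\varrho(x,u,h)\,dx+o(1).$$

Now integrate over $(t,u,h)$ and use (13). With $p_0=\varrho_0(S)/\gamma(S)$ and $p_1=\varrho_1(S,h)/\gamma(S-sh)$, we obtain
$$\int\mathbb E_{\theta_1}[f_1p_1]\,dh-\mathbb E_\theta[f_0p_0]\le\frac12\int\big(|u|^2+h^TWh\big)\,d\varrho+o(1).\tag{15}$$

We use the inequality $ae^{z/a}\ge yz-a(y\log y-y)$ with $(z,y)=(f_0,\lambda p_0)$, where $\lambda>0$. We use its analogue for $b$ with $(z,y)=(-f_1,\lambda p_1)$. The terms $p_j$ and $p_j\log p_j$ are bounded continuous functions of $(S,h)$, so their expectations converge. Together with (15), this gives
$$a\!\int\! e^{f_0/a}dP_\theta^k+b\!\int\! e^{-f_1/b}dQ_k^R\ge\lambda\big(1-\log\lambda-\mathcal F(\varrho)\big)-o(1).$$
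Take $\lambda=e^{-\mathcal F(\varrho)}$, apply Lemma 3, and let $M\to\infty$. Then $\liminf_kA(P_\theta^k,Q_k^R)\ge e^{-\mathcal F(\varrho)}$. By Lemma 1(ii), the right side of (9) is at least $\Lambda_\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 1.** We have $1-I_D(\pi|k)=\int A(P_\theta^k,P_{\mathbf Y})\,d\pi(\theta)$. The integrand is upper semicontinuous, since $\phi$ may be taken continuous in (1), as in the proof of Lemma 3.

Suppose that $\pi$ has a density. By Lemma 4, $k^{db/2}A(P_\theta^k,P_{\mathbf Y})\le C(\mathcal M\pi(\theta))^b$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. If $\pi\in L^{1+b}$, then $\pi(\mathcal M\pi)^b$ is integrable, and Proposition 1 gives the result by dominated convergence. Otherwise $l(\pi)=-\infty$, because $J$ is bounded on $\tilde\Theta$, and Fatou's lemma gives the result.

Suppose now that $\pi$ has a singular part. For $f\in\mathcal S_2$, Lemma 2(i) with $r=0$ and $\xi=0$ gives $|\mathbb E_{\theta'}f_0-\mathbb E_\theta f_0|\le C\sqrt k|\theta'-\theta|$ for $\theta'$ near $\theta$. Also $ae^{f_0/a}\ge a+f_0$ and $be^{-f_1/b}\ge b-f_1\ge b-f_0$. Let $\nu$ be a probability measure on the ball $B(\theta,\epsilon/\sqrt k)$. For a small fixed $\epsilon$, Lemma 3 gives
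$$A\Big(P_\theta^k,\int P_{\theta'}^k\,d\nu\Big)\ge1-C\epsilon-2e^{-2}\ge\tfrac12.$$
Hence $k^{db/2}A(P_\theta^k,P_{\mathbf Y})\ge\frac12\big(k^{d/2}\pi(B(\theta,\epsilon/\sqrt k))\big)^b$. This tends to infinity almost everywhere for the singular part of $\pi$, and Fatou's lemma concludes. ∎

**Proof of Theorem 2.** Let $\tilde\Theta$ be compact with positive Lebesgue measure. Hölder's inequality gives $l(\pi)\le-C_\beta(\int_{\tilde\Theta}J)^{-\beta}$, with equality if and only if $\pi\propto J$ almost everywhere on $\tilde\Theta$. By Theorem 1, $J$ satisfies Definition 1. Any other reference prior with this rate is proportional to $J$ on all large members of its exhaustion, and hence on $\Theta$. ∎

For finite Gaussian measures, unbalanced transport is known to have an affine optimal plan and quadratic potentials; see Yang and Zhang [24], and also [12, 19]. In Lemma 1 the second measure may have infinite mass, so we include a direct argument. What we need beyond those works is a formula for the value that involves only $d\times d$ determinants, and thus survives as $m\to\infty$.

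**Proof of Lemma 1.** *Optimal pair.* Suppose first that $N\succ0$. Let $\Pi=s\Sigma^{-1}s^T$, so that $0\preceq\Pi\preceq1$, and let
$$\bar\gamma(y)=\int\gamma(y-sh)e^{-h^TWh/(2b)}dh=(2\pi)^{\frac{d-m}2}(\det\Sigma)^{-1/2}e^{-y^T(1-\Pi)y/2}.$$
Put $\mathsf A=a+N^{-1}$, $\mathsf B=b(1-\Pi)+N^{-1}$ and $c(x,y)=\frac12(x-y)^TN^{-1}(x-y)$. Then $\gamma(x)^a\bar\gamma(y)^be^{-c(x,y)}$ is a constant times $e^{-\mathsf Q/2}$, where
$$\mathsf Q=x^T\mathsf Ax+y^T\mathsf By-2x^TN^{-1}y$$
is positive definite. The singular values $\rho_i$ of $\mathsf A^{-1/2}N^{-1}\mathsf B^{-1/2}$ thus lie in $(0,1)$. In suitable orthonormal coordinates $\xi$ of $\mathsf A^{1/2}x$ and $\eta$ of $\mathsf B^{1/2}y$, we have $\mathsf Q=\sum_i(\xi_i^2+\eta_i^2-2\rho_i\xi_i\eta_i)$.

For $\rho\in(0,1)$, let $t>0$ solve $at^2+(b-a)\rho t=b$, and put $q=1+t^2-2\rho t$. Then $1-\rho t=aq$ and $t^2-\rho t=bq$, so
$$\xi^2+\eta^2-2\rho\xi\eta=aq\,\xi^2+bq\,\eta^2/t^2+\rho(t\xi-\eta)^2/t.$$
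Let $\mu$ be the density of $x$ when the $\xi_i$ are independent $\mathcal N(0,1/q_i)$. Let $T$ be the linear map $x\mapsto y$ given by $\eta_i=t_i\xi_i$, and let $\mu'$ be the image of $\mu$ under $T$. We obtain
$$\gamma(x)^a\bar\gamma(y)^be^{-c(x,y)}\le\Lambda'\mu(x)^a\mu'(y)^b,\qquad\text{with equality if }y=Tx.\tag{16}$$
Here $\Lambda'=(2\pi)^{db/2}(\det\Sigma)^{-b/2}e^{-\mathcal E/2}$, where
$$\mathcal E=a\log\det\mathsf A+b\log\det\mathsf B+\sum_i\chi(\rho_i^{-2}),\qquad\chi(\rho^{-2})=\log(q/t^{2b}).$$

*Value.* We show that $\Lambda'=\Lambda$. The chosen $t$ is a critical point of $\log(q/t^{2b})$, so the derivative of this quantity in $\rho$ is $-2t/q$. Solving for $t$ gives, for $X>1$,
$$\chi'(X)=\frac{1+\sqrt{(a-b)^2+4abX}}{2X(X-1)}=\frac1{X-1}-\frac bX-\int\frac{\omega(dw)}{X+w^{-1}-1}.\tag{17}$$
The second equality is Cauchy's formula. Indeed, the middle expression has residue $1$ at $X=1$ and polar part $-\max(a,b)/X$ at $0$. On its cut, its imaginary part at $-z+i0$ is $\sqrt{4abz-(a-b)^2}/(2z(1+z))$. The substitution $z=w^{-1}-1$ gives (6). Multiplying (17) by $X$ and letting $X\to\infty$ shows that $\omega$ has mass $a$.

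The numbers $X_i=\rho_i^{-2}$ are the eigenvalues of $\mathsf AN\mathsf BN=(1+aN)(1+bN-b\Pi N)$. Use a superscript $0$ for the same quantities with $\Pi$ replaced by $0$. Sylvester's determinant identity gives, for $z\ge-1$,
$$\Delta(z):=\prod_i\frac{X_i+z}{X_i^0+z}=\frac1{\det\Sigma}\det\Big(\frac Wb+s^T\frac{1+aN+z}{(1+aN)(1+bN)+z}\,s\Big).$$
The matrix on the right is $\mathcal I[H_w]$ for $z=w^{-1}-1$, and $a\,\mathcal I[G]$ for $z=-1$. Also $\Delta(0)=\det\mathsf B/\det\mathsf B^0$.

Next, $\mathcal E^0=0$. Indeed, when $\Pi=0$, an eigenvalue $\nu$ of $N^{-1}$ gives $t^2=(b+\nu)/(a+\nu)$ and $q=1/(a+\nu)$, and the terms cancel. Integrating (17) from $X_i^0$ to $X_i$ now yields
$$\mathcal E=\log\Delta(-1)-\int\log\Delta(w^{-1}-1)\,\omega(dw)=d\log a+2b\log J-b\log\det\Sigma.$$
Hence $\Lambda'=\Lambda$.

*Conclusion.* Statement (i) follows from (16), with $\phi=a\log(\mu/\gamma)$ and $\psi=b\log(\mu'/\bar\gamma)+\log\Lambda$.

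For (ii), take $x\sim\mu$ and $u=N^{-1/2}(Tx-x)$. Given $x$, draw $h$ with density proportional to $\gamma(x'-sh)e^{-h^TWh/(2b)}$. By the equality case of (16), this centred Gaussian law has $\mathcal F=-\log\Lambda$.

On centred Gaussian laws, $\mathcal F$ is a constant plus
$$\tfrac12\mathbb E\big[a|x|^2+b|x'-sh|^2+|u|^2+h^TWh\big]-\tfrac a2\log\det\operatorname{Cov}(x)-\tfrac b2\log\det\operatorname{Cov}(x',h).$$
If $N$ is singular, apply the construction to $N+\epsilon$. The quadratic form above is positive definite in $(x,u,h)$, uniformly for $\epsilon\in[0,1]$, because $\Sigma\succ0$. The covariances therefore stay bounded, and the two determinants stay bounded away from zero. A subsequential limit has $\mathcal F=-\log\Lambda$.

Finally, add a small independent Gaussian noise to $(x,u,h)$, multiply the resulting density by a smooth cutoff of a large ball, and normalize. The first operation changes $\mathcal F$ arbitrarily little by the last display. So does the second, by dominated convergence. ∎

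**Proof of Lemma 2.** (i) Let $\Phi_i=\mathbb E_\theta[\Phi\,|\,y_i]\in\mathcal C$. Telescoping gives
$$\mathbb E_{\theta'}\Phi-\mathbb E_\theta\Phi=\sum_i(P_{\theta'}-P_\theta)\Phi_i',$$
where $\Phi_i'$ integrates the earlier coordinates under $P_{\theta'}$ and the later ones under $P_\theta$. The model is weakly continuous. Hence, as $\theta'\to\theta$, the function $\Phi_i'-\Phi_i$ and its gradient tend to zero boundedly and locally uniformly. By tightness and Assumption 2, $(P_{\theta'}-P_\theta)(\Phi_i'-\Phi_i)=o(|\theta'-\theta|)$. Thus $\nabla_\theta\mathbb E_\theta\Phi=\sum_i\dot P_\theta\Phi_i$.

The expression to be bounded is therefore the sum of the values of the linear form at the $\Phi_i$. Bessel's and Jensen's inequalities give $\sum_i\|\Phi_i\|_\theta^2\le\operatorname{Var}_\theta\Phi+\mathbb E_\theta|\nabla\Phi|^2$, and Cauchy–Schwarz concludes.

(ii) As in (5), $\delta^2$ is a supremum of continuous functions of $\theta$, so $\delta$ is Borel. It is a seminorm in $(h,r,\xi)$, locally bounded by $C|h|+\|r\|_{L^2(P_\theta)}+\|\xi\|_{L^2(P_\theta)}$, and this bound is continuous in $\theta$. Choose a countable family of triples that is dense for these norms at every $\theta$. Almost every $\theta$ is a Lebesgue point for all of them, and then for every triple by approximation. ∎

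The next proof uses the classical Hopf–Lax interpolation of transport potentials, as in [14, 17].

**Proof of Lemma 3.** Truncate an admissible pair to $[-M,M]$. Truncation is odd, nondecreasing and $1$-Lipschitz, so the pair remains admissible. The first objective in (1) increases by at most $e^{-M}(|P|+|Q|)$.

Put $f_0(x)=\sup_y\{-\psi(y)-|x-y|^2/2\}$. Then $f_0\le\phi$ and $|f_0|\le M$. Only points with $|x-y|\le2\sqrt M$ matter in the supremum, so $f_0$ is $2\sqrt M$-Lipschitz.

Let $f_t(y)=\inf_x\{f_0(x)+|x-y|^2/(2t)\}$ for $t>0$. It obeys the same two bounds, and $-f_1\le\psi$. It is Lipschitz in $(t,y)$ and solves $\partial_tf+\frac12|\nabla f|^2=0$ almost everywhere [8, §3.3]. By convexity, its mollifications in $(t,y)$ belong to $\mathcal S_M$, and they converge uniformly to $f$. ∎

**Proof of Lemma 4.** There is a finite vector $g$ of functions in $\mathcal C$ such that $|P_\theta g-P_{\theta'}g|\ge c_0|\theta-\theta'|$ on $\tilde\Theta$, with $c_0>0$. To obtain it, take a finite cover of $\tilde\Theta^2$, using the last part of Assumption 1 near the diagonal and injectivity elsewhere. After rescaling, $g$ is $1$-Lipschitz.

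Then $S=k^{-1/2}\sum_i(g(y_i)-P_\theta g)$ is $1$-Lipschitz on $\mathbb R^{pk}$, so the pair $(|S|+\frac12,-|S|)$ is admissible. Hoeffding's inequality gives $\mathbb E_\theta e^{|S|/a}\le C$, and
$$\mathbb E_{\theta'}e^{-|S|/b}\le e^{-|\mathbb E_{\theta'}S|/b}\,\mathbb E_{\theta'}e^{|S-\mathbb E_{\theta'}S|/b}\le Ce^{-c_0\sqrt k|\theta'-\theta|/b}.$$
Insert these bounds into (1). ∎

## 5. Conclusion and prospects

Measuring dissimilarity on the data leads to new reference priors once the dissimilarity uses the distance between samples. For unbalanced transport, the rate and the shape of the limit are those found in [21], while the Jeffreys density is replaced by (7). The criterion then applies to the simulators of sensitivity analysis, whether or not they have a likelihood. Since $l$ keeps its form, maximizing it under moment constraints is the problem treated in [22], with $J_{\beta,\tau}$ in place of the Jeffreys density.

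We have not treated the endpoint $\beta=0$, non-quadratic costs or nuisance parameters. The choice of $\tau$ is also left to the user. On the numerical side, Step 2 of the proof of Proposition 1 gives a convergent approximation of $J$ from finitely many test functions, using only expectations that can be simulated. Its rate of convergence remains to be studied.
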